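# EQUILIBRIUM SELECTION IN ASYNCHRONOUS ANNEALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gelfand–Mitter annealing algorithm is studied in asynchronous form, with local clocks and no delays, for Morse potentials of quadratic growth and sufficiently slow cooling. The order of updates may depend on the past, and the update rates of the components differ by at most a factor $\kappa$. Such a schedule can change the limit of the algorithm. For double wells we determine when this is possible, apart from a borderline case. A barrier can be raised by at most the factor $\cosh^2(\frac14\log\kappa)$, and this factor is attained. For potentials that are strongly convex in each variable separately, every local minimum is the limit under some schedule once $\kappa$ is large. For general potentials, the loss in objective value is of second order in $\log\kappa$ near $\kappa=1$, outside a vanishing fraction of logarithmic time.

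**Key words.** asynchronous algorithms, stochastic approximation, simulated annealing, equilibrium selection, large deviations

**AMS subject classifications.** 62L20, 60F10, 93E20

## 1. Introduction.

In the theory developed by Borkar [5], an asynchronous stochastic approximation tracks an ODE $\dot x=M(t)f(x)$, where the diagonal matrix $M(t)$ records the rates at which the components are updated. (See [16] for recent developments.) If $f=-\nabla U$, then $U$ is a Liapunov function whatever the rates are. The order of updates thus appears immaterial as long as the rates are comparable.

The last remark of [5] raises a finer question, with annealing and evolutionary games in mind: which of the equilibria does the algorithm favor? Synchronous annealing favors the global minima [12]. We show that asynchronous annealing need not do so when the order of updates depends on the past, as [5] allows.

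Let $\kappa$ bound the ratios of the rates, and put

$$K(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}=\cosh^2\Big(\frac{\log\kappa}{4}\Big).$$

The following results concern algorithm (1.1) below, under assumptions (A1)–(A3) and with a large enough cooling constant.

1. Consider a double well whose global and local minima have depths $D_0>D_1$. A variational formula defines a barrier $V$ for the shallow well. If $V<D_0$, every schedule leads to the global minimum. If $V>D_0$, some schedule leads to the other minimum (Theorem 4.2).

2. One always has $D_1\le V\le K(\kappa)D_1$, and the upper bound is attained on an explicit family in every even dimension. In particular, every $\kappa>1$ defeats annealing for some potential in the plane.

3. If $U$ is strongly convex in each variable separately and $\kappa$ is large, every local minimum is the limit under some schedule (Theorem 4.3). The relative frequencies of updates under that schedule tend to $1/d$ in probability.

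4. For any number of wells, $U(X(n))$ exceeds $\min U$ asymptotically by at most an explicit multiple of $K(\kappa)-1\approx(\log\kappa)^2/16$, outside a vanishing fraction of logarithmic time (Theorem 4.4).

In finite models, selection is known to depend on mutation rates of different orders [4], on simultaneous revisions [1, 15], and on adversarial scheduling [13]. Adaptive scans can also destroy the ergodicity of a Gibbs sampler [14]. However, multiplying the transition probabilities of a finite chain by factors bounded above and below leaves its exponential costs unchanged. Here a bounded bias does change them, because a transition consists of many small steps. Selection by control of the drift is studied in [2].

Several of our tools are adapted from earlier work. Controlled escape probabilities were linked to differential games in [8, 10]. Lemma 3.4 is in the spirit of the stochastic Perron method [3], and Lemma 2.4 uses inf-convolution as in [6]. Theorem 4.1 has the form of Ellison's radius–coradius criterion [9].

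Section 2 gives the assumptions and studies the barriers. Section 3 contains the probabilistic estimates, section 4 the main theorems, and section 5 some open issues. We first describe the algorithm.

Let $I=\{1,\dots,d\}$ and let $Y_n\in I$ be the component updated at step $n$. We start at $n=d$ from a prescribed point and set

$$\nu(n,i)=1+\sum_{k=d}^{n-1}I\{Y_k=i\},\qquad \varepsilon(s)=\frac{c}{\log\log(s+3)},$$

so that $\sum_i\nu(n,i)=n$. Here $c>0$ is the cooling constant. The algorithm is

$$X_i(n+1)=X_i(n)+I\{Y_n=i\}\Bigg[-\frac{\partial_iU(X(n))+\xi_n}{\nu(n,i)}+\sqrt{\frac{2\varepsilon(\nu(n,i))}{\nu(n,i)}}\;W_n\Bigg].\tag{1.1}$$

These are the gains of [12], run on the local clocks of [5]. The $\xi_n$ are measurement errors and the $W_n$ are injected noise. With $\mathcal F_n$ denoting the history before $Y_n$ is chosen, define

$$\pi_i(n)=P(Y_n=i\mid\mathcal F_n),\qquad m_i(n)=\frac{n\,\pi_i(n)}{\nu(n,i)}.\tag{1.2}$$

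Thus $m_i(n)$ is the mean rate of component $i$ on the time scale $\log n$. These rates play the role of $M(t)$. The *duration* of a range of steps $[k,l]$ will mean $\log(l/k)$.

## 2. Preliminaries.

We assume the following throughout.

**(A1)** $U:R^d\to R$ is smooth, its Hessian is bounded, its critical points are nondegenerate, and $\liminf_{|x|\to\infty}x\cdot\nabla U(x)/|x|^2>0$.

The set $J$ of critical points is then finite. We suppose that it has more than one element.

**(A2)** The $\xi_n$ are bounded by a constant, with $E[\xi_n\mid\mathcal F_n,Y_n]=0$. Each $W_n$ is standard normal and independent of $(\mathcal F_n,Y_n,\xi_n)$.

**(A3)** The $\pi_i(n)$ are bounded below by a positive constant. Almost surely (a.s.), $\max_im_i(n)\le\kappa\min_im_i(n)$ for all large $n$.

A rule for choosing $\{Y_n\}$ that satisfies (A3) is a *$\kappa$-schedule*. The first half of (A3) is the sampling assumption of [5] for singletons and a complete transition graph. By the martingale law of large numbers, it keeps $\nu(n,i)/n$ asymptotically above a positive constant. It therefore implies the second half for some $\kappa$.

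Let $\mathcal M_\kappa$ be the compact set of $m\in[1/\kappa,\kappa]^d$ with $\max m_i\le\kappa\min m_i$. Since $\sum_i m_i(n)\nu(n,i)/n=1$, a $\kappa$-schedule eventually has $m(n)\in\mathcal M_\kappa$. Put $|p|_m^2=\sum m_ip_i^2$ and

$$H_m(x,p)=\sum_im_i\,p_i\,(p_i-\partial_iU(x)).$$

This is convex in $p$, and

$$H_m(x,\beta\nabla U)=-\beta(1-\beta)|\nabla U|_m^2,\qquad H_m\Big(x,\frac{\nabla U+q}{2}\Big)=\frac{|q|_m^2-|\nabla U|_m^2}{4}.\tag{2.1}$$

A vector $p$ is a (proximal) *subgradient* of $\Phi$ at $x$ if, for some $C$,

$$\Phi(y)\ge\Phi(x)+p\cdot(y-x)-C|y-x|^2\quad\text{for } y \text{ near } x.$$

Call a lower semicontinuous $\Phi:R^d\to R$ *admissible* if

$$\min_{m\in\mathcal M_\kappa}H_m(x,p)\le0\quad\text{for every } x \text{ and every subgradient } p \text{ at } x.\tag{2.2}$$

The normalization of $m$ plays no role in (2.2).

We use two standard facts [7]. A lower semicontinuous function whose subgradients are bounded by $L$ on an open ball is $L$-Lipschitz there. Also, a gradient, where it exists, is a limit of subgradients at nearby points. Since (2.2) gives $|p|\le\sqrt\kappa\,|\nabla U(x)|$, admissible functions are equi-Lipschitz on bounded sets, and their gradients satisfy (2.2) almost everywhere.

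To verify admissibility we use the following observation. If a differentiable function touches $\Phi$ from above at $x$, its gradient is the only possible subgradient of $\Phi$ there.

For a finite nonempty set $S$, define the *barrier*

$$V_\kappa(x,S)=\sup\Big\{\min_{y\in S}\Phi(y)-\Phi(x):\ \Phi\text{ admissible}\Big\}.\tag{2.3}$$

It is finite and nonnegative. Write $V_\kappa(x,y)$ when $S=\{y\}$. For $\kappa=1$, (2.3) is the subsolution description of the Freidlin–Wentzell quasipotential [11]. For a local minimum $x^*$, put

$$V^{\rm in}_\kappa(x^*)=\max_{y\in J}V_\kappa(y,x^*),\qquad V^{\rm out}_\kappa(x^*)=V_\kappa(x^*,J\setminus\{x^*\}).$$

The *depth* $D(x^*)$ is the supremum of those $h$ for which the component of $\{U<U(x^*)+h\}$ containing $x^*$ has no other critical point.

**LEMMA 2.1.** *Let $\Phi$ be admissible.*

(a) *If $O$ is a component of $\{U<\ell\}$, then $\Phi\ge\min_{J\cap O}\Phi$ on $\overline O$. In particular, $V_\kappa(x,x^*)\le V_\kappa^{\rm in}(x^*)$ for all $x$.*

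(b) *$\Phi-K(\kappa)U$ is nonincreasing along solutions of $\dot x=\nabla U(x)$.*

*Proof.* (a) For $\eta>0$, the function $\Phi+\eta/(\ell-U)$ attains its minimum over $O$ at some $y$. Then $-a\nabla U(y)$ is a subgradient of $\Phi$ at $y$ for some $a>0$. By (2.1) and (2.2), $\nabla U(y)=0$. Let $\eta\to0$.

(b) At almost every point, $\nabla\Phi=(\nabla U+q)/2$ with $|q|_m\le|\nabla U|_m$ for some $m\in\mathcal M_\kappa$. The Cauchy–Schwarz and Kantorovich inequalities give

$$q\cdot\nabla U\le|\nabla U|_m\,|\nabla U|_{1/m}\le\sigma|\nabla U|^2,\qquad\sigma=\frac{1+\kappa}{2\sqrt\kappa}.$$

Since $K(\kappa)=(1+\sigma)/2$, we have $\nabla(\Phi-K(\kappa)U)\cdot\nabla U\le0$ almost everywhere. Mollifications of $\Phi-K(\kappa)U$ satisfy this everywhere, with an error that tends to zero locally uniformly. Integrate along the solution and pass to the limit. □

Call $U$ a *double well* if $J=\{x_0,x_1,s\}$, where $x_0,x_1$ are local minima with $U(x_0)<U(x_1)$. By elementary Morse theory, $s$ has index one, and $\{U<U(s)\}$ has two components, one around each minimum. A gradient line joins each minimum to $s$. The depths are $D_j=U(s)-U(x_j)$.

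An example, with $\bar x=d^{-1}\sum x_i$, is

$$U(x)=u(\bar x)+\frac{k}{2d}\sum_i(x_i-\bar x)^2,\qquad d\text{ even},\quad k>0,\quad u''\ge-k,\tag{2.4}$$

where $u$ is any double well on the line satisfying (A1). Its critical points lie on the diagonal, and its depths are those of $u$.

**LEMMA 2.2.** *For a double well and $j=0,1$,*

$$D_j\le V_\kappa(x_j,x_{1-j})=V^{\rm out}_\kappa(x_j)=V^{\rm in}_\kappa(x_{1-j})\le K(\kappa)D_j.$$

*For* (2.4), $V_\kappa(x_1,x_0)=K(\kappa)D_1$.

*Proof.* For admissible $\Phi$, Lemma 2.1 gives

$$\Phi(s)\ge\max(\Phi(x_0),\Phi(x_1)),\qquad\Phi(s)-\Phi(x_j)\le K(\kappa)D_j.$$

This proves the equalities and the upper bound. The function equal to $U$ on the component around $x_j$ and to $U(s)$ elsewhere is admissible, which proves the lower bound.

For (2.4), reflect if necessary so that $\bar x_1<\bar s<\bar x_0$. Let $\chi=u$ on $[\bar x_1,\bar s]$, extended by constants on both sides. Then $\chi$ is $C^1$ and nondecreasing. Put $b=(\kappa-1)/(\kappa+1)$, so that $\sigma^2(1-b^2)=1$. Define

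$$\zeta(x)=\min_e\frac1d\sum_i(1-be_i)x_i,\qquad\Phi=\frac{U+\sigma\chi(\zeta)}{2},$$

where $e$ ranges over the vectors in $\{-1,1\}^d$ with zero sum. Comparing $e$ and $-e$ shows that $\zeta\le\bar x$.

Fix $x$ and a minimizing $e$, and take $m_i=1+be_i$. The only possible subgradient of $\Phi$ at $x$ is $(\nabla U+q)/2$, with $q_i=\sigma\chi'(\zeta)(1-be_i)/d$. Direct calculation gives $|q|_m^2=\chi'(\zeta)^2/d$. By Cauchy–Schwarz,

$$|\nabla U|_m^2\ge\frac1d\Big(\sum_im_i\partial_iU\Big)^2=\frac1d\big(u'(\bar x)+k(\bar x-\zeta)\big)^2 .$$

If $\chi'(\zeta)\ne0$, then $u'(\bar x)+k(\bar x-\zeta)\ge u'(\zeta)=\chi'(\zeta)>0$. Hence $\Phi$ is admissible, by (2.1). Moreover, $\Phi(s)-\Phi(x_1)=K(\kappa)D_1$.

On $\{\zeta=\bar s\}$ we have

$$(\bar x-\bar s)^2\le\frac1d\sum(x_i-\bar x)^2,\qquad u(\bar x)\ge u(\bar s)-\frac k2(\bar x-\bar s)^2.$$

Thus $U\ge U(s)$ and $\Phi\ge\Phi(s)$ there. The function equal to $\min(\Phi,\Phi(s))$ on $\{\zeta\le\bar s\}$ and to $\Phi(s)$ elsewhere is therefore continuous and admissible. Its value at $x_0$ is $\Phi(s)$. □

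**LEMMA 2.3.** *Suppose that $\partial_i^2U\ge\alpha>0$ for all $i$. Then $V_\kappa^{\rm out}(x^*)\to\infty$ as $\kappa\to\infty$, for every local minimum $x^*$.*

*Proof.* Normalize $U(x^*)=0$, and let $L$ bound the Hessian. Let $P_ix$ minimize $U$ on the line through $x$ in direction $i$, and put $U_i=U\circ P_i$. This function is smooth, and

$$\nabla U_i=(\nabla U)\circ P_i,\qquad |x-P_ix|\le\frac{|\partial_iU|}{\alpha},\qquad\frac{(\partial_iU)^2}{2L}\le U-U_i\le\frac{(\partial_iU)^2}{2\alpha}.\tag{2.5}$$

Fix $0<2\rho<D(x^*)$, and let $O$ be the component of $\{U<2\rho\}$ containing $x^*$. Let $\tilde U=\min(U,\rho)$ on $O$ and $\tilde U=\rho$ elsewhere. For $\theta>0$, put

$$\Psi=\min_i\tilde U\circ P_i,\qquad\Phi=(U+\theta\Psi)/2 .$$

Where $\Psi=\rho$, the only possible subgradient of $\Phi$ is $\nabla U/2$, which satisfies (2.2).

Suppose that $\Psi(x)<\rho$, with the minimum attained at $i$. The only possible subgradient is then $(\nabla U+\theta\nabla U_i)/2$. We claim that $|\nabla U_i(x)|\le C|\partial_iU(x)|$, with $C$ independent of $x$.

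If $x\in O$, then every $P_jx$ lies in $O$, so $i$ maximizes $U(x)-U_j(x)$ over $j$. By (2.5), $|\nabla U(x)|$ is at most a constant times $|\partial_iU(x)|$, and hence so is $|\nabla U(P_ix)|$.

If $x\notin O$, the segment from $P_ix$ to $x$ leaves $O$, and $U$ increases along it. Thus $U(x)-U_i(x)\ge\rho$ and $(\partial_iU(x))^2\ge2\alpha\rho$. Meanwhile $|\nabla U_i(x)|\le\sup_O|\nabla U|$. This proves the claim.

Take $m_i=1$, $m_j=1/\kappa$ for $j\ne i$, and $\theta=\sqrt\kappa/C$. Since $\partial_iU_i=0$,

$$|\theta\nabla U_i|_m\le|\partial_iU|\le|\nabla U|_m .$$

So $\Phi$ is admissible. Critical points are fixed by every $P_i$, whence $V_\kappa^{\rm out}(x^*)\ge(\min U+\rho\sqrt\kappa/C)/2$. □

The next lemma turns an admissible function into a feedback rule.

**LEMMA 2.4.** *Let $x^*$ be a local minimum and $0<\Lambda<V^{\rm out}_\kappa(x^*)$. There are a continuous $\Phi$ tending to infinity at infinity, constants $C$ and $\beta\in(0,\frac12)$, and bounded Borel maps $q:G\to R^d$ and $\hat m:G\to\mathcal M_\kappa$ on $G=\{\Phi\le\Lambda\}$, such that:*

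(i) *$\Phi=\beta(U-U(x^*))$ and $q=\beta\nabla U$ near $x^*$; moreover $\Phi>0$ except at $x^*$, and $G\cap J=\{x^*\}$;*

(ii) *$\Phi(y)\le\Phi(x)+q(x)\cdot(y-x)+C|y-x|^2$ for $x\in G$ and all $y$;*

(iii) *$H_{\hat m(x)}(x,q(x))\le-\beta|\nabla U(x)|^2/(4\kappa)$ on $G$.*

*Proof.* Choose $\eta>0$ and an admissible $\Phi_0$ with $\Phi_0(x^*)=0$ and $\Phi_0>\Lambda+5\eta$ on $J\setminus\{x^*\}$. Let $g$ be smooth with $0\le g'\le1$, equal to $0$ on $(-\infty,\eta]$ and to $\Lambda+\eta$ on $[\Lambda+3\eta,\infty)$. Take $\beta$ so small that

$$(1-2\beta)(\Lambda+\eta)+\beta(\min U-U(x^*))>\Lambda .$$

Let $G_0$ be a closed ball whose interior contains $J$ and $\{\beta(U-U(x^*))\le\Lambda\}$. Let $G_1$ be a larger concentric closed ball. For small $\rho>0$, put

$$\psi(x)=\min_{y\in G_1}\Big(\Phi_0(y)+\frac{|x-y|^2}{2\rho}\Big),\qquad\Phi=(1-2\beta)g(\psi)+\beta(U-U(x^*)).$$

Then $G\subset G_0$. Let $y(x)$ be a Borel choice of minimizer.

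Since $\Phi_0$ is Lipschitz on $G_1$, both $x-y(x)$ and $\psi-\Phi_0$ are $O(\rho)$ on $G_0$. The vector $p(x)=(x-y(x))/\rho$ is thus bounded, and it is a subgradient of $\Phi_0$ at $y(x)$. By (2.2), there is a Borel choice of $\hat m(x)$ with $H_{\hat m(x)}(x,p(x))\le C_1\rho$, where $C_1$ is independent of $\rho$. Put

$$q=(1-2\beta)g'(\psi)p+\beta\nabla U.$$

Replacing $\psi$ by the paraboloid centered at $y(x)$ gives a function that touches $\Phi$ from above at $x$. Its Hessian is bounded uniformly in $x$, which proves (ii).

The vector $q$ is a convex combination of $p$, $\nabla U/2$, and $0$. Therefore

$$H_{\hat m}(x,q)\le g'(\psi)C_1\rho-\beta|\nabla U|^2/(2\kappa).$$

For all small $\rho$, $g'(\psi)$ vanishes on a fixed neighborhood of $J$. Hence (iii) holds on $G_0$ once $\rho$ is small.

At a global minimizer of $\Phi$, (ii) forces $q=0$, and (iii) then forces $\nabla U=0$. Since $\Phi>\Lambda$ on $J\setminus\{x^*\}$, the only minimizer is $x^*$. This gives (i). □

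## 3. Estimates.

We first enlarge the class of processes. Fix $\delta\in(0,1/d]$. A *$\kappa$-regular process* obeys (1.1) and (A2) from some step on, starting with a finite second moment, with two changes:

- the $\nu(n,i)$ may be any $\mathcal F_n$-measurable numbers in $[\delta n,n]$;
- the vector $m(n)$ of (1.2) always lies in $\mathcal M_\kappa$.

It suffices to prove statements of convergence in probability for such processes. Indeed, given a $\kappa$-schedule, take $\delta$ small. At the first step $n\ge n_0$ where one of these conditions fails, switch permanently to $\nu(n,i)=n/d$, $\pi_i=1/d$, and $\xi_n=0$. The result is regular from $n_0$ on. It agrees forever with the algorithm with probability tending to one as $n_0\to\infty$.

From now on $N\to\infty$ and $\varepsilon=\varepsilon(N)$, so that

$$e^{\gamma/\varepsilon}=(\log(N+3))^{\gamma/c}.$$

For $\sqrt N\le n\le N^2$, we have $\varepsilon(\nu(n,i))/\varepsilon\to1$ and $n\varepsilon^2\to\infty$ uniformly. Throughout this section $X$ is $\kappa$-regular.

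**LEMMA 3.1.** *Let $\Delta_n=X(n+1)-X(n)$, let $C$ be real, and let $q$ be $\mathcal F_n$-measurable. For $\sqrt N\le n\le N^2$,*

$$E\Big[\exp\frac{q\cdot\Delta_n+C|\Delta_n|^2}{\varepsilon}\,\Big|\,\mathcal F_n\Big]=\exp\frac{H_{m(n)}(X(n),q)+o(1)}{n\varepsilon}.$$

*The error is uniform over regular processes and over $X(n)$, $q$ in bounded sets.*

*Proof.* Condition also on $Y_n=i$, and write $a=1/\nu(n,i)$ and $\varepsilon_i=\varepsilon(\nu(n,i))$. The exponent is

$$-\frac{aq_i(\partial_iU+\xi_n)}{\varepsilon}+\frac{q_i\sqrt{2a\varepsilon_i}}{\varepsilon}W_n+O\Big(\frac{a^2}{\varepsilon}+aW_n^2\Big).$$

The term in $\xi_n$ contributes a factor $\exp O(a^2/\varepsilon^2)$. For the rest, use

$$Ee^{uW+vW^2}=(1-2v)^{-1/2}e^{u^2/(2-4v)}.$$

The conditional expectation is $\exp\{a(q_i^2-q_i\partial_iU+o(1))/\varepsilon\}$. Average over $i$, using $a/\varepsilon\to0$ and $\pi_ia=m_i/n$. □

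**LEMMA 3.2.** *Fix $0<b<\Lambda$ and $h>0$. Let $Z_n\ge0$ be adapted, let $\sqrt N\le k\le l\le N$, and let $\tau$ be the first $n\ge k$ with $Z_n\ge\Lambda$. Suppose that for $k\le n<\min(\tau,l)$,*

$$E[e^{(Z_{n+1}-Z_n)/\varepsilon}\mid\mathcal F_n]\le\begin{cases}e^{-h/(n\varepsilon)},&Z_n\ge b,\\ e^{1/(n\varepsilon)},&Z_n<b.\end{cases}\tag{3.1}$$

*Then, with $t=\log(l/k)$ and $N$ large,*

$$P(\tau\le l\mid\mathcal F_k)\le e^{(Z_k-\Lambda)/\varepsilon}+C(1+t)\varepsilon^{-1}e^{(b-\Lambda)/\varepsilon},\tag{3.2}$$

$$P(\tau>l,\ Z_l\ge2b\mid\mathcal F_k)\le e^{(Z_k-ht)/\varepsilon}+Ce^{-b/\varepsilon}.\tag{3.3}$$

*Proof.* Put $v_n=e^{Z_n/\varepsilon}$ and $\theta_n=e^{-h/(n\varepsilon)}$. Before $\tau$,

$$E[v_{n+1}\mid\mathcal F_n]\le\theta_nv_n+C(1-\theta_n)e^{b/\varepsilon}.$$

Summing up to $\min(\tau,l)$ and applying Markov's inequality gives (3.2). Iterating instead gives

$$E[v_lI\{\tau>l\}\mid\mathcal F_k]\le v_ke^{-ht/\varepsilon}+Ce^{b/\varepsilon},$$

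and (3.3) follows. □

**LEMMA 3.3.** *We have $E\sum_{\sqrt N\le n\le N}|\nabla U(X(n))|^2/n=o(\log N)$. For each $\eta>0$ there is a compact set that contains $X(n)$ for all $n\in[\sqrt N,N]$ with probability at least $1-\eta-o(1)$.*

*Proof.* Normalize $\min U=0$. For large $n$, Taylor's formula gives

$$E[U(X(n+1))\mid\mathcal F_n]\le U(X(n))-\frac{|\nabla U(X(n))|^2}{2\kappa n}+\frac{C\varepsilon(n)}{n}.$$

By (A1), $U\le C(1+|\nabla U|^2)$, so $EU(X(n))$ is bounded. Summation gives the first claim.

For the second, let $Z_n=U(X(n))/2$. Choose $b>\max_JU$ so that $P(Z_n\ge b)\le\eta$ for all $n$, and put $\Lambda=b+2c$. Lemma 3.1 and (2.1) give (3.1). Now apply (3.2), noting that $e^{-2c/\varepsilon}\le(\log N)^{-2}$. □

The main estimate says that no schedule can make a transition cost more than the barrier (2.3).

**LEMMA 3.4.** *Let $\mathcal N$ be a neighborhood of a finite nonempty set $S$, let $G$ be compact, and let $\gamma>\sup_{x\in G}V_\kappa(x,S)$. There is $T$ such that, for large $N$, every $\kappa$-regular process and every $n\in[\sqrt N,N]$ satisfy*

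$$P(X\text{ visits }\mathcal N\text{ during }[n,ne^T]\mid\mathcal F_n)\ge e^{-\gamma/\varepsilon}\quad\text{on }\{X(n)\in G\}.$$

*Proof.* Say that $\gamma'$ is *sufficient at $x$* if there are $\rho,T,n_0$ with the following property. For all $n\ge n_0$ and all regular processes, the displayed probability is at least $e^{-\gamma'/\varepsilon(n)}$ on $\{|X(n)-x|<\rho\}$.

Let $w(x)$ be the infimum of the sufficient values. Then $w$ is nonnegative and upper semicontinuous, and it vanishes on $S$. We show that $-w$ is admissible. It follows that $w\le V_\kappa(\cdot,S)$, and a finite cover of $G$ completes the proof. In the two steps below, $\varepsilon=\varepsilon(n)$.

*Step 1: $w$ is finite.* Fix $x$ and $y_0\in S$, and put $\rho=|x-y_0|+2$. Take a smooth $\varphi\le0$ with bounded Hessian that equals $-A|y-y_0|$ outside $\mathcal N$. For large $A$, we have $H_m(y,\nabla\varphi)\ge2$ whenever $y\notin\mathcal N$, $|y-y_0|\le\rho$, and $m\in\mathcal M_\kappa$.

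By Lemma 3.1, $\exp\{(\varphi(X(k))-\log(k/n))/\varepsilon\}$ is a submartingale until $X$ enters $\mathcal N$, or $|X-y_0|>\rho$, or $\log(k/n)\ge A\rho$. Suppose that $X(n)\notin\mathcal N$ is within distance one of $x$. Optional stopping bounds the probability of entering $\mathcal N$ below by

$$e^{-A(\rho-1)/\varepsilon}-e^{-A\rho/\varepsilon}.$$

So $w(x)\le A\rho$.

*Step 2: $-w$ satisfies* (2.2). Let $p$ be a subgradient of $-w$ at $x$, and suppose that $H_m(x,p)>0$ for all $m\in\mathcal M_\kappa$. Put $\varphi(y)=p\cdot(y-x)-C|y-x|^2$ with $C$ large. There are $\rho,h>0$ such that, for $|y-x|\le2\rho$ and all $m\in\mathcal M_\kappa$,

$$w(y)\le\bar w(y):=w(x)-\varphi(y)-|y-x|^2,\qquad H_m(y,\nabla\varphi(y))\ge2h .$$

Put $\eta=\min(h,\rho^2)/5$. Suppose that $|X(n)-x|<\rho$ and $|\varphi(X(n))|<\eta$. Let $\tau$ be the first $k\ge n$ with $|X(k)-x|\ge\rho$ or $\log(k/n)\ge1$. By Lemma 3.1,

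$$Q_k=\exp\frac{\varphi(X(k))-\varphi(X(n))-h\log(k/n)}{\varepsilon}$$

is a submartingale up to $\tau$, so $E[Q_\tau\mid\mathcal F_n]\ge1$.

Let $F=\{|X(\tau)-x|\le2\rho\}$. Its complement requires a single step longer than $\rho$, which has conditional probability exponentially small in $n$. Since $\varphi$ is bounded above, $Q_\tau$ is at most a power of $\log n$. Hence $E[Q_\tau I_F\mid\mathcal F_n]\ge\frac12$ for large $n$.

Cover the closed ball of radius $2\rho$ by finitely many neighborhoods from the definition of $w$, small enough that $\bar w$ is nearly constant on each. On $F$, the probability given $\mathcal F_\tau$ of visiting $\mathcal N$ within a further bounded duration is then at least $e^{-(\bar w(X(\tau))+\eta)/\varepsilon}$.

By the definition of $\tau$, we have $h\log(\tau/n)+|X(\tau)-x|^2\ge5\eta$. Therefore

$$-\bar w(X(\tau))\ge-w(x)+\varepsilon\log Q_\tau+4\eta .$$

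The probability of a visit within a bounded duration, given $\mathcal F_n$, is thus at least $\frac12e^{-(w(x)-3\eta)/\varepsilon}$. So $w(x)-2\eta$ is sufficient at $x$, a contradiction. □

Repeated trials, together with Lemmas 2.1(a) and 3.3, give the following consequence.

**(R)** *Let $V^{\rm in}_\kappa(x^*)<\gamma<c$. With probability tending to one, a $\kappa$-regular process visits a given neighborhood of $x^*$ during a given range of duration $\frac14e^{\gamma/\varepsilon}$ in $[\sqrt N,N]$. The range may start at a stopping time.*

Indeed, take $\gamma'\in(V_\kappa^{\rm in}(x^*),\gamma)$. The number of trials is of order $e^{\gamma/\varepsilon}$. While $X$ is in a fixed compact set, each trial succeeds with conditional probability at least $e^{-\gamma'/\varepsilon}$.

## 4. Convergence.

We begin with criteria that apply to any number of wells.

**THEOREM 4.1.** *Let $x^*$ be a local minimum.*

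(a) *If $V^{\rm in}_\kappa(x^*)<\min(c,D(x^*))$, then $X(n)\to x^*$ in probability under every $\kappa$-schedule.*

(b) *Suppose that $V^{\rm in}_{\kappa_0}(x^*)<\min(c,V^{\rm out}_\kappa(x^*))$ for some $\kappa_0\in(1,\kappa]$. Then there is a $\kappa$-schedule under which $X(n)\to x^*$ and $\nu(n,i)/n\to1/d$, $i\in I$, in probability.*

*Proof.* For $\gamma<c$, call the range of steps of duration $e^{\gamma/\varepsilon}$ ending at $N$ the *window*. It lies in $[\sqrt N,N]$ for large $N$.

(a) Choose $\gamma$, $\Lambda$, and $\beta\in(0,1)$ with

$$V^{\rm in}_\kappa(x^*)<\gamma<\min(c,\Lambda),\qquad\Lambda<\beta D(x^*).$$

Let $G$ be the component of $\{\beta(U-U(x^*))\le\Lambda\}$ containing $x^*$. Take a smooth $\Phi$ with bounded Hessian that equals $\beta(U-U(x^*))$ near $G$ and exceeds $\Lambda$ off $G$. By (2.1) and Lemma 3.1, $Z_n=\Phi(X(n))$ satisfies (3.1) for every $b\in(0,\Lambda)$, with some $h=h(b)$.

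Take $b<\Lambda-\gamma$. By (R), with probability tending to one, $Z_k\le b$ for some $k$ in the first half of the window. Apply (3.2) and (3.3) from the first such $k$, with $l=N$. Both bounds tend to zero, so $P(Z_N\ge2b)\to0$. Since $b$ can be arbitrarily small, (a) follows.

(b) Choose $\gamma$, $\Lambda$, and $b_0>0$ with

$$V_{\kappa_0}^{\rm in}(x^*)<\gamma<c,\qquad\gamma+b_0<\Lambda<V_\kappa^{\rm out}(x^*).$$

Take $\Phi,q,\hat m,G$ from Lemma 2.4. Let $B$ be a small ball around $x^*$ on whose closure $\Phi$ and $q$ have the form stated in (i).

*The two rules.* The schedule keeps track of the expected frequencies

$$z_i(n)=\frac1n\Big(1+\sum_{k=d}^{n-1}\pi_i(k)\Big)\quad\text{and their imbalance}\quad R_n=-\sum_i\log(dz_i(n))\ge0 .$$

At each step it chooses positive weights $\mu_i$ and sets

$$\pi_i(n)=z_i(n)\bar m_i,\qquad\bar m_i=\mu_i\Big/\sum_jz_j(n)\mu_j .$$

Since $z_i(n+1)=z_i(n)(n+\bar m_i)/(n+1)$,

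$$R_{n+1}-R_n\le\frac dn,\qquad R_{n+1}-R_n=\frac{d-\sum_i\bar m_i}{n}+O(n^{-2}).\tag{4.1}$$

Fix a small $\eta>0$, with $1+\eta<\kappa_0$. The *holding rule* is $\mu_i=\hat m_i(X(n))^{1-\eta}$. The *balancing rule* gives weight $1+\eta$ to an index with the least $z_i(n)$, and weight one to the others. Under the balancing rule,

$$\sum_i\bar m_i-d=\frac{\eta(1-d\min z_i)}{1+\eta\min z_i}\ge\frac{\eta}{1+\eta}\big(1-e^{-R_n/d}\big).\tag{4.2}$$

By Lemma 2.4(iii), we can choose $\eta$, and then $\eta',h_0>0$, so that the following hold whenever $|m_i/\bar m_i-1|\le\eta'$ for all $i$.

- Under the holding rule at $x\in G\setminus B$, the ratios of the $m_i$ are at most $\kappa$, and $H_m(x,q(x))\le-2h_0$.
- Under the balancing rule, the ratios of the $m_i$ are at most $\kappa_0$.

*The schedule.* Put $\lambda=h_0/d$ and $Z_n=\Phi(X(n))+\lambda R_n$. The schedule has two modes and starts in *search mode*. It enters *holding mode* whenever $Z_n\le b_0$, and returns to search mode whenever $Z_n\ge\Lambda$. It uses the holding rule when it is in holding mode and $X(n)\notin B$. Otherwise it uses the balancing rule.

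The holding rule is used only when $R_n<\Lambda/\lambda$. By (4.1) and (4.2), $R_n$ is therefore bounded by a deterministic constant. So the $z_i(n)$ and $\pi_i(n)$ are bounded away from zero. The martingale law of large numbers gives $\nu(n,i)/n-z_i(n)\to0$ a.s., and hence $m_i(n)/\bar m_i\to1$. Thus (A3) holds.

As in section 3, we may assume that $|m_i(n)/\bar m_i-1|\le\eta'$ from some deterministic step on. To arrange this, replace $\nu(n,i)$ by $nz_i(n)$ from the first failure after that step.

*The drift in holding mode.* We claim that (3.1) holds in this mode for each $b\in(0,\Lambda)$. By Lemmas 2.4(ii) and 3.1, $n\varepsilon$ times the logarithm of the expectation in (3.1) is at most

$$H_{m(n)}(X(n),q(X(n)))+\lambda n(R_{n+1}-R_n)+o(1).$$

Off $B$, this is at most $-h_0+o(1)$. On $B$, it is at most

$$-\frac{\beta(1-\beta)}{\kappa}|\nabla U(X(n))|^2-\frac{\lambda\eta}{1+\eta}\big(1-e^{-R_n/d}\big)+o(1).$$

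If $Z_n\ge b$, then $\Phi(X(n))\ge b/2$ or $\lambda R_n\ge b/2$. In either case the last expression is negative and bounded away from zero. This proves the claim.

*Capture.* We next show that, with probability tending to one, $Z_k\le b_0$ for some $k$ in the first half of the window.

If the window starts in holding mode, apply (3.3) with $b=b_0/2$ and a fixed duration $t>\Lambda/h$. With probability tending to one, either $Z\le b_0$ occurs or search mode begins within that duration.

Search mode lasts until $Z\le b_0$. While it lasts, (4.2) brings $\lambda R_n$ below $b_0/2$ within a bounded duration and keeps it there. The process also agrees during this time with a $\kappa_0$-regular one, namely the process that retains the balancing rule forever. Applying (R) to the neighborhood $\{\Phi<b_0/2\}$ proves the assertion.

Finally, apply (3.2) and (3.3) from the first such $k$, with $l=N$ and any $b\le b_0$. As in (a), $Z_N\to0$ in probability. Hence $X(N)\to x^*$ and $R_N\to0$ in probability, and the latter gives $z_i(N)\to1/d$. □

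For double wells the two criteria meet.

**THEOREM 4.2.** *Let $U$ be a double well, let $c>D_0$, and put $V=V_\kappa(x_1,x_0)$.*

(a) *If $V<D_0$, then $X(n)\to x_0$ in probability under every $\kappa$-schedule. This holds in particular if $K(\kappa)<D_0/D_1$.*

(b) *If $V>D_0$, then $X(n)\to x_1$ in probability under some $\kappa$-schedule.*

(c) *For the potentials* (2.4), *case* (a) *holds when $\kappa<\kappa^*$ and case* (b) *holds when $\kappa>\kappa^*$, where*

$$\kappa^*=\Big(\sqrt{D_0/D_1}+\sqrt{D_0/D_1-1}\Big)^4 .$$

*Proof.* By Lemma 2.2, $V_\kappa^{\rm in}(x_0)=V\le K(\kappa)D_1$. So (a) follows from Theorem 4.1(a).

In case (b), the same bound forces $\kappa>1$. Choose $\kappa_0\in(1,\kappa]$ with $K(\kappa_0)D_0<\min(c,V)$. Lemma 2.2 gives

$$V_{\kappa_0}^{\rm in}(x_1)\le K(\kappa_0)D_0,\qquad V^{\rm out}_\kappa(x_1)=V,$$

so Theorem 4.1(b) applies.

For (2.4), $V=K(\kappa)D_1$, and $\kappa^*$ solves $K(\kappa)=D_0/D_1$. □

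*Remark.* The ratio $D_0/D_1>1$ is arbitrary in (2.4). Thus the constant $K(\kappa)$ in (a) cannot be lowered for any $\kappa>1$. Slower cooling does not help, since (b) holds for every $c>D_0$.

**THEOREM 4.3.** *Suppose that $\partial_i^2U\ge\alpha>0$ for all $i$. There are $c_0$ and $\kappa$, depending only on $U$, with the following property. For every $c>c_0$ and every local minimum $x^*$, some $\kappa$-schedule makes $X(n)\to x^*$ and $\nu(n,i)/n\to1/d$ in probability.*

*Proof.* Let $c_0$ be the largest value of $V_2^{\rm in}$ over the local minima. By Lemma 2.3, there is $\kappa\ge2$ for which $V^{\rm out}_\kappa>c_0$ at all of them. Apply Theorem 4.1(b) with $\kappa_0=2$. □

The hypothesis permits any number of wells. For example, take the formula in (2.4) with a profile $u$ that has many minima and $\inf u''>-k$.

Our last result limits what a small bias can do on an arbitrary landscape.

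**THEOREM 4.4.** *Put*

$$\Omega=\max_JU-\min U,\qquad\Gamma=(|J|-1)(K(\kappa)-1)\,\Omega .$$

*If $c>\Omega+\Gamma$, then under every $\kappa$-schedule and for every $\eta_0>0$,*

$$\frac1{\log N}\sum_{n=d}^N\frac1n\,I\{U(X(n))>\min U+\Gamma+\eta_0\}\to0\quad\text{in probability}.$$

*Proof.* Normalize $\min U=0$, and put $\Delta=(K(\kappa)-1)\Omega$. It suffices to treat a regular process and the sum over $[\sqrt N,N]$, because one can then repeat the argument with $\sqrt N,N^{1/4},\dots$. We shall compare the numbers of crossings in the two directions across a partition of $J$.

*Step 1: occupation numbers.* Fix a small $\eta>0$. Around the points $y\in J$ choose disjoint closed balls $B_y$, on each of which $U$ and all admissible functions vary by less than $\eta$. Let $G$ be a large compact set containing them. Take $\rho$ so small that $U$ varies by less than $\eta$ along segments of length $\rho$ starting in $G$.

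Divide $[\sqrt N,N]$ into blocks of unit duration. Let $\tau$ be the first step in this range at which $X$ is outside $G$, has made a jump longer than $\rho$, or has avoided all the balls for $T_0$ consecutive blocks.

The first event has arbitrarily small limiting probability when $G$ is large, by Lemma 3.3. The second has probability $o(1)$, by the Gaussian tail bound. For the third, apply Lemma 3.1 to $e^{U/(2\varepsilon)}$. The probability of spending $T_0$ given consecutive blocks in $G$ outside the balls is at most $e^{(C-hT_0)/\varepsilon}$ for some $h>0$. This is at most $(\log N)^{-2}$ when $T_0$ is large. So $\limsup P(\tau\le N)$ can be made arbitrarily small.

Let $L_y$ be one plus the expected number of blocks in which $B_y$ is visited before $\tau$, and put

$$\psi(y)=\varepsilon\log L_y+U(y).$$

By Lemma 3.3, the expected duration spent outside the balls is $o(\log N)$. Some $L_y$ is therefore at least a constant times $\log N$, and

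$$\max_J\psi\ge c-o(1).\tag{4.3}$$

Now partition $J$ into nonempty sets $A$ and $A'$, with $\psi\ge a$ on $A$ and $\psi\le a'$ on $A'$. A *crossing* from $A$ to $A'$ is a visit to a ball of $A'$ such that the ball last visited belongs to $A$. Crossings in the opposite direction are defined likewise. Let $F$ and $F'$ be their respective expected numbers before $\min(\tau,N)$. Crossings alternate in direction, so $F\le F'+1$.

Let $\ell\le\Omega$ be the least level at which a component of $\{U\le\ell\}$ meets both $A$ and $A'$.

*Step 2: a lower bound for $F$.* Every component of $\{U<\ell\}$ contains critical points of exactly one of the two classes. The closures of distinct components meet only at critical points. By connectedness, there are a component $O$ and a critical point $s\in\partial O$ whose class differs from that of $O$.

If $s\in A$, put $y=s$. Lemma 2.1(a) gives $V_\kappa(y,A')=0$. If $s\in A'$, follow a descending gradient line from $s$ into $O$. It ends at some $y\in A$, and Lemma 2.1(b) gives $V_\kappa(y,A')\le K(\kappa)(\ell-U(y))$. In both cases

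$$y\in A,\qquad V_\kappa(y,A')\le\ell-U(y)+\Delta .$$

Apply Lemma 3.4 at the first visit to $B_y$ in each block. A ball of $A'$ is reached within duration $T$ with conditional probability at least $e^{-(\ell-U(y)+\Delta+2\eta)/\varepsilon}$. Each crossing accounts for a bounded number of these successes, and only a bounded number are cut off by $\min(\tau,N)$. Hence

$$e^{(a-\ell-\Delta-2\eta)/\varepsilon}\le C(1+F).$$

*Step 3: an upper bound for $F'$.* A crossing from $A'$ to $A$ before $\tau$ occurs within $T_0+2$ blocks of a visit to some $B_y$ with $y\in A'$. Between the two visits, $U(X)$ reaches $\ell-\eta$.

Apply Lemma 3.1 to $e^{U/\varepsilon}$, using $H_m(x,\nabla U)=0$. From the first visit to $B_y$ in a block, the probability of reaching that level before $\tau$ and within $T_0+3$ blocks is at most $e^{(U(y)-\ell+3\eta)/\varepsilon}$.

From that moment, the expected number of crossings before $\tau$ in a bounded duration is bounded. Indeed, the drift is bounded on $G$, and the noise has variance $O(\varepsilon)$ per unit duration. So each passage between distinct balls fails to finish within some fixed positive duration with conditional probability at least $\frac12$. Summing over blocks and over $y\in A'$ gives

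$$F'\le Ce^{(a'-\ell+3\eta)/\varepsilon}.$$

*Step 4: comparison.* The two bounds imply, for large $N$ and all partitions,

$$a\le\max(\Omega,a')+\Delta+6\eta .$$

Arrange the values of $\psi$ in decreasing order, and apply this to each consecutive pair, starting from (4.3). Since $c>\Omega+\Gamma$ and $\eta$ is small, the maximum equals $a'$ at every stage. All values of $\psi$ therefore lie within $\Gamma+6|J|\eta$ of one another.

At a global minimum, $\psi\le c+o(1)$. Thus $L_y=o(\log N)$ whenever $U(y)>\Gamma+6|J|\eta$. Take $(6|J|+1)\eta<\eta_0$. The theorem follows, since the duration spent outside the balls is negligible and $P(\tau\le N)$ is arbitrarily small. □

By Theorem 4.2(c), the loss in a double well can be arbitrarily close to $(K(\kappa)-1)D_1$. The second-order dependence on $\log\kappa$ in Theorem 4.4 is therefore the best possible as $\kappa\to1$.

## 5. Conclusions.

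We close with some comments and with the questions left open.

1. The bias that attains $K(\kappa)$ in Lemma 2.2 is simple. It favors the half of the components that have advanced farthest toward the barrier. The schedule never alters an update or sees the noise in advance.

2. The selecting schedules use the holding rule with probability tending to zero, and their relative frequencies converge to $1/d$ in probability. Equipartition in this sense does not determine which equilibrium is selected. The selection is decided by what the schedule does during rare excursions.

3. The criterion is exact only for double wells with $V\ne D_0$. With more wells there is a gap between the two parts of Theorem 4.1. Closing it would require a description of which transitions a schedule can obstruct while leaving others open. Nor have we shown that Theorem 4.4 holds without the time average.

4. Communication delays and nongradient fields have not been treated. The formula (2.3) makes sense with $-\nabla U$ replaced by any field $f$, but Lemmas 2.1 and 2.4 use the potential. A version for general fields would bear on equilibrium selection in games that have no potential.
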